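# The Generative-Discriminative Tradeoff for Polynomial-Size Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Modeling the input lowers the variance of an estimator and exposes it to bias when the input model is wrong. We determine how well polynomial-size circuits can balance these effects. We consider exponential families with a fixed number of bounded, efficiently computable features, under local misspecification of the input distribution. After passing to a subsequence of models, the asymptotic minimax risk is determined exactly by a measure on $[0,1]$, which we call the spectrum. Without computational limits the spectrum sits on $\{0,1\}$, and a weighted generative-discriminative hybrid is optimal. With them, every spectrum occurs in an efficiently samplable model if and only if one-way functions exist. In some of these models, no polynomial-size estimator improves on the generative one at any level of local misspecification, although the discriminative estimator is nearly as efficient and has no asymptotic bias.

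## 1. Introduction

A model of inputs $x$ and outputs $y$ can be fit by joint or by conditional likelihood. The choice has been studied at length (Ng & Jordan, 2002), as have compromises between the two (Bouchard & Triggs, 2004; McCallum et al., 2006).

Liang and Jordan (2008) analyzed this choice for exponential families. The information about the parameters splits into a part $\Gamma_{\rm d}$ carried by $y$ given $x$ and a part $\Gamma_{\rm x}$ carried by $x$. The generative estimator uses both and has lower variance. The discriminative estimator uses only the first and is safe from errors in the input model. Their paper closes by asking how to interpolate between the two, and by calling for estimators that weigh computation against statistical efficiency.

These questions interact, because discarding the information in $x$ requires the conditional expectation of the features given $x$. This can be hard to compute even when the joint likelihood is trivial. Hardness of that one computation does not settle the matter, since another estimator might obtain the same protection cheaply. We need a bound that covers all tractable estimators.

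In this paper we give such a bound and show that it is attained. We study models of growing size, with bounded tractable features, a fixed number of parameters, and polynomially many examples $n$. The parameter lies near a base point, and the input distribution may differ from the model's by $t/n$ in $\chi^2$ divergence, on average. Estimators are arbitrary circuits of polynomial size.

The analysis has two main conclusions, stated here for one parameter. First, along a subsequence of models, $n$ times the minimax squared error converges to
$$\Big(\int_0^1\frac{\mu(da)}{1+ta}\Big)^{-1},$$
where the measure $\mu$ has mass $\Gamma_{\rm d}+\Gamma_{\rm x}$ and first moment $\Gamma_{\rm x}$. This needs no complexity assumption. The two-part split of Liang and Jordan is the case in which $\mu$ is supported on $\{0,1\}$.

Second, if one-way functions exist, nothing else constrains $\mu$, even for samplable models. If they do not exist, such models have only the two-part split. Given one-way permutations, the examples can also have efficiently computable densities. One of these shows that knowing the distribution of an ancillary input can make the difference between inconsistency and near efficiency.

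## 2. Estimators and Their Cost

For each value of a size parameter $N$, let $z=(x,y)$ be a bit string of length polynomial in $N$, and consider the family
$$p_\theta(z)=p_0(z)\exp\{\theta^\top\phi(z)-A(\theta)\},\qquad \theta\in\mathbb R^d .$$
We suppress the dependence on $N$ and take all limits as $N\to\infty$. *Bounded* means bounded uniformly in $N$. Moments without a subscript are taken under $p_0$, and $\bar g=\mathbb E(g\mid X)$.

We assume throughout:

- The dimension $d$ is fixed, and $\phi$ is bounded and tractable (Definition 1).
- The sample size satisfies $n\to\infty$ and $n\le N^{O(1)}$.
- $\operatorname{var}(\phi)\to\Gamma_{\rm g}\succ0$ and $\mathbb E\operatorname{var}(\phi\mid X)\to\Gamma_{\rm d}$.

The matrices $\Gamma_{\rm g}$ and $\Gamma_{\rm d}$ are the generative and discriminative *sensitivities* of Liang and Jordan (2008). Their difference is $\Gamma_{\rm x}=\lim\operatorname{var}(\bar\phi)$.

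The *hybrid* with weight $\alpha$ maximizes the sample average of $\alpha\log p_\theta(x,y)+(1-\alpha)\log p_\theta(y\mid x)$. Its score at $\theta=0$ is
$$(\phi-\bar\phi)+\alpha(\bar\phi-\mathbb E\phi),\tag{1}$$
and its limiting sensitivity is $\Gamma_{\rm d}+\alpha\Gamma_{\rm x}$. The weights $\alpha=1$ and $\alpha=0$ give the generative and discriminative estimators. Until Section 4.2, we identify these estimators with their linearizations at $0$: the average score multiplied by the inverse sensitivity.

### 2.1. Tractable Estimators

**Definition 1** (Tractable function). *A sequence of real functions on strings of polynomial length is tractable if, for every $k$, it can be approximated uniformly within $N^{-k}$ by Boolean circuits of polynomial size. A tractable estimator is a tractable function of the sample and of independent random bits.*

The circuits may depend on the model in any way, so unlimited preprocessing is allowed before the data arrive. Tractability is preserved by clipping and by linear combinations with polynomially bounded coefficients. It is also preserved by averaging, by a standard argument that goes back to Adleman (1978):

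**Lemma 1.** *If $U(z,\omega)$ is bounded and tractable and $\omega$ has an arbitrary distribution, then $z\mapsto\mathbb E_\omega U(z,\omega)$ is tractable.*

*Proof.* Fix $k$. By Hoeffding's inequality and a union bound over $z$, some list of polynomially many values of $\omega$ gives an average within $N^{-k}$ of the expectation for every $z$. Build that list into the circuit. □

### 2.2. Misspecification and Evaluation

The data are drawn i.i.d. from $q(x)p_\theta(y\mid x)$. Thus the conditional model is correct, while the input distribution $q$ may be any distribution on the support of $p_0(x)$. We measure its error by
$$\chi^2(\theta,q)=\sum_x\frac{(q(x)-p_\theta(x))^2}{p_\theta(x)}.$$

Fix $c\in\mathbb R^d\setminus\{0\}$ and a misspecification level $t\ge0$. The risk of an estimator $T$ of $c^\top\theta$ is
$$\mathcal R_t(T)=\sup_\Pi\; n\,\mathbb E_{(\theta,q)\sim\Pi}\,\mathbb E_{\theta,q}(T-c^\top\theta)^2,\tag{2}$$
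where $\Pi$ ranges over distributions satisfying $\|\theta\|\le n^{-1/3}$ and $\mathbb E_\Pi\chi^2(\theta,q)\le t/n$.

At this scale, squared bias and variance are comparable. Constraining the average divergence, in the manner of Pinsker (1980), yields exact constants. A constraint on every $(\theta,q)$ is treated after Theorem 2.

| Symbol | Meaning |
|---|---|
| $\bar g$ | $\mathbb E(g\mid X)$ |
| $\Gamma_{\rm g},\Gamma_{\rm d},\Gamma_{\rm x}$ | information in $(x,y)$, in $y$ given $x$, and in $x$ |
| $\lVert g\rVert_t^2$ | $\operatorname{var}(g)+t\operatorname{var}(\bar g)$ |
| $Q_t(g,v)$ | $2\operatorname{cov}(g,v^\top\phi)-\lVert g\rVert_t^2$ |
| $\Gamma_\mu(t)$ | $\int_0^1(1+ta)^{-1}\mu(da)$ |
| $V_\mu(t)$ | $c^\top\Gamma_\mu(t)^{-1}c$ |
| $\mu_0$ | $\Gamma_{\rm d}\delta_0+\Gamma_{\rm x}\delta_1$ |

*Table 1.* Notation. Here $\mu$ is a finite measure on $[0,1]$ whose values are positive semidefinite $d\times d$ matrices.

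## 3. Asymptotic Analysis

We first define the spectrum and show that it determines the minimax risk (Sections 3.1 and 3.2). We then find which spectra occur (Section 3.3) and compare the resulting risks (Section 3.4).

The seminorm $\|g\|_t$ of Table 1 arises from the risk of a sample average:

**Lemma 2.** *Let $g$ be bounded, with $\mathbb Eg=0$ and $\operatorname{cov}(g,\phi)=c$. Then $T=\frac1n\sum_i g(Z_i)$ satisfies $\mathcal R_t(T)\le\|g\|_t^2+o(1)$.*

*Proof.* The bias is
$$(\mathbb E_\theta g-c^\top\theta)+\sum_x(q(x)-p_\theta(x))\,\mathbb E_\theta(g\mid x).$$
The first term is $O(\|\theta\|^2)=O(n^{-2/3})$. Since $p_\theta/p_0=1+O(n^{-1/3})$, Cauchy-Schwarz bounds the square of the second term by $\chi^2\cdot(\operatorname{var}(\bar g)+o(1))$. Also,
$$n\operatorname{var}_{\theta,q}(T)\le\mathbb E_{\theta,q}\,g^2\le\operatorname{var}(g)+O\big(n^{-1/3}+\sqrt{\chi^2}\big).$$
Averaging over $\Pi$ gives the claim. □

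### 3.1. The Spectrum of a Model

Lemma 2 suggests minimizing $\|g\|_t^2$ subject to a constraint on $\operatorname{cov}(g,\phi)$. The Lagrangian form of this problem is to maximize $Q_t(g,v)$. Since $\operatorname{cov}(\bar f,\bar g)=\operatorname{cov}(f,\bar g)$, we have
$$Q_t(g+\epsilon f,v)=Q_t(g,v)+2\epsilon\operatorname{cov}(f,\,v^\top\phi-g-t\bar g)-\epsilon^2\|f\|_t^2.\tag{3}$$

Among all functions, the maximizer is $v^\top$ times the hybrid score (1) with $\alpha=1/(1+t)$, because the linear term in (3) then vanishes. The maximum tends to $v^\top\Gamma_{\mu_0}(t)v$. We now restrict the maximization to tractable functions.

**Definition 2** (Spectrum). *A sequence of models has spectrum $\mu$ if, for all $t\ge0$ and $v\in\mathbb R^d$,*
$$\sup_g\liminf Q_t(g,v)=\sup_g\limsup Q_t(g,v)=v^\top\Gamma_\mu(t)v,$$
*where $g$ ranges over bounded tractable functions.*

**Theorem 1** (Existence of the spectrum). *Every sequence of models satisfying the assumptions of Section 2 has a subsequence with a spectrum. A spectrum is unique when it exists, and it satisfies*
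$$\int\mu(da)=\Gamma_{\rm g},\qquad\int a\,\mu(da)=\Gamma_{\rm x}.\tag{4}$$

A subsequence is needed because models of different sizes may be unrelated. The idea of the proof is that conditioning on $X$ is a projection, with eigenvalues $0$ and $1$. Its compression to the linear space of tractable functions can have eigenvalues anywhere in $[0,1]$, and $\mu$ records how the features are distributed among them.

*Proof.* Let $\mathcal G_k$ be the finite set of functions bounded by $k$ and computed exactly, in binary, by circuits of size at most $N^k$. For each $k$ and each rational $(t,v)$, choose for every $N$ a maximizer $g^{k,t,v}$ of $Q_t(\cdot,v)$ over $\mathcal G_k$. List the coordinates of $\phi$, followed by these maximizers, as $g_1,g_2,\dots$. All are bounded and tractable.

By diagonalization, pass to a subsequence on which all the limits
$$\langle g_i,g_j\rangle=\lim\operatorname{cov}(g_i,g_j),\qquad[g_i,g_j]=\lim\operatorname{cov}(\bar g_i,\bar g_j)$$
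exist. These bilinear forms satisfy $0\le[g,g]\le\langle g,g\rangle$.

Fix $m\ge d$. Modulo null vectors, the span of $g_1,\dots,g_m$ has a $\langle\cdot,\cdot\rangle$-orthonormal basis $(e_i)$ that diagonalizes $[\cdot,\cdot]$, with $a_i=[e_i,e_i]\in[0,1]$. Set
$$\mu_m=\sum_i\langle\phi,e_i\rangle\langle\phi,e_i\rangle^\top\delta_{a_i}.$$
This measure satisfies (4), because the span contains the coordinates of $\phi$. Maximizing one coefficient at a time shows that the maximum of $\lim Q_t(g,v)$ over the span is $v^\top\Gamma_{\mu_m}(t)v$. This quantity is nondecreasing in $m$.

Let $\mu$ be a weak limit point of $(\mu_m)$. It satisfies (4), and the maxima increase to $v^\top\Gamma_\mu(t)v$. Hence $\sup_g\liminf Q_t(g,v)\ge v^\top\Gamma_\mu(t)v$.

Conversely, any bounded tractable $g$ is eventually within $1/N$ of a member of some fixed $\mathcal G_k$. For rational $(t,v)$, therefore,
$$\limsup Q_t(g,v)\le\lim Q_t(g^{k,t,v},v)\le v^\top\Gamma_\mu(t)v.$$
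The two outer expressions are continuous in $(t,v)$, so the inequality between them holds everywhere.

The Taylor coefficients of $\Gamma_\mu$ at $0$ give the moments of $\mu$, which proves uniqueness. A spectrum of a sequence is also a spectrum of each subsequence, so every spectrum satisfies (4). □

### 3.2. Asymptotics of the Risk

The spectrum concerns functions of one example, whereas an estimator may combine examples in any way. We connect the two using the projection of Hájek (1968), which preserves tractability.

**Lemma 3.** *Let $U$ be a bounded tractable function of random bits and of $Z_1,\dots,Z_n$, drawn i.i.d. from any distribution $P$. Then*
$$f(z)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbb E_P(U\mid Z_i=z)-\mathbb E_PU\big)$$
*is tractable, with $\mathbb E_Pf=0$ and $\mathbb E_Pf^2\le\operatorname{var}_P(U)$.*

*Proof.* Apply Lemma 1, letting $\omega$ consist of a uniform index $i$, the other examples, and the random bits. By Cauchy-Schwarz, $\mathbb E_Pf^2\le\sum_i\operatorname{var}_P\mathbb E_P(U\mid Z_i)$. Centered functions of different examples are orthogonal, so Bessel's inequality bounds this sum by $\operatorname{var}_P(U)$. □

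**Theorem 2** (Minimax risk of tractable estimators). *If the models have spectrum $\mu$, then for every $t\ge0$,*
$$\inf_T\liminf\mathcal R_t(T)=\inf_T\limsup\mathcal R_t(T)=V_\mu(t),$$
*where $T$ ranges over tractable estimators. If $T$ ranges over all estimators, the value is $V_{\mu_0}(t)$, and the hybrid with weight $1/(1+t)$ attains it.*

Information located at $a$ is discounted by the factor $1/(1+ta)$. Information at $0$ is safe from input misspecification, and information at $1$ comes entirely from the input. Information in between is a blend of the two that no tractable estimator can separate. By (4), $V_\mu(0)=c^\top\Gamma_{\rm g}^{-1}c$ for every spectrum, so in this setting any cost of tractability is caused by misspecification.

*Proof.* Let $v=\Gamma_\mu(t)^{-1}c$ and $V=V_\mu(t)=c^\top v>0$. Fix a small $\eta>0$, and choose a centered, bounded, tractable $g$ with $\liminf Q_t(g,v)\ge V-\eta^2$. The constants in $O(\eta)$ below do not depend on $g$.

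*The upper bound.* Let $b=\operatorname{cov}(g,\phi)$. Comparing Definition 2 at $v$ and at $v+w$ gives
$$\limsup 2(b-c)^\top w\le\eta^2+w^\top\Gamma_\mu(t)w.$$
Taking $w$ to be $\pm\eta$ times each coordinate vector yields $\limsup\|b-c\|=O(\eta)$. Since $\|g\|_t^2=2b^\top v-Q_t(g,v)$,
$$\limsup\|g\|_t^2\le V+O(\eta).\tag{5}$$
Now apply Lemma 2 to $g+(c-b)^\top\operatorname{var}(\phi)^{-1}(\phi-\mathbb E\phi)$. This gives a tractable estimator with limiting risk at most $V+O(\eta)$.

*A least favorable direction.* Define the bounded, centered function
$$\psi=v^\top(\phi-\mathbb E\phi)-t\bar g,$$
and put $\eta'=\eta\sqrt{1+t}$. We claim that every tractable $f$ with $\mathbb Ef^2\le1$ for large $N$ satisfies
$$\limsup|\mathbb E[f(\psi-g)]|\le\eta'.\tag{6}$$
If $f$ is bounded, then (3) and the choice of $g$ give
$$\limsup2\epsilon\,\mathbb E[f(\psi-g)]\le\eta^2+\epsilon^2(1+t),$$
and we take $\epsilon=\pm\eta/\sqrt{1+t}$. For general $f$, clipping at $\pm M$ changes $f$ by at most $1/M$ in $L^1$. Since $\psi-g$ is bounded, letting $M\to\infty$ proves (6).

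For real $\tau$, let
$$\theta_\tau=\tau v/\sqrt n,\qquad q_\tau(x)\propto p_{\theta_\tau}(x)\exp\{-\tau t\bar g(x)/\sqrt n\}.$$
The corresponding data distribution is exactly $P_\tau(z)\propto p_0(z)\exp\{\tau\psi(z)/\sqrt n\}$. Uniformly for bounded $\tau$,
$$P_\tau/p_0=1+O(n^{-1/2}),\qquad n\chi^2(\theta_\tau,q_\tau)=\tau^2t^2\operatorname{var}(\bar g)+o(1).\tag{7}$$

*The prior.* Let $T$ be any tractable estimator. Pass to a subsequence on which its risk tends to $\liminf\mathcal R_t(T)$, and on which $\operatorname{var}(g)\to\gamma$ and $\operatorname{var}(\bar g)\to\beta$. By (5), $\gamma+t\beta\le V+O(\eta)$.

Choose a smooth density $\lambda$, supported on some interval $[-B,B]$, such that
$$\int\tau^2\lambda=\frac1{t\beta+\eta},\qquad J=\int\frac{(\lambda')^2}{\lambda}\le t\beta+2\eta.$$
Such a density is obtained by smoothly cutting off the square root of a Gaussian density, then normalizing and rescaling. For large $N$, drawing $\tau\sim\lambda$ gives a permissible $\Pi$ in (2). This follows from (7) if $t>0$, and from $\chi^2=0$ if $t=0$.

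*An information inequality.* The rescaled target is $\sqrt n\,c^\top\theta_\tau=V\tau$. Let $U$ be $\sqrt n\,T$ clipped to $[-BV,BV]$. Clipping does not increase the error. Write $m(\tau)$ and $\sigma_\tau^2$ for the mean and variance of $U$ under $P_\tau$, and let $f_\tau$ be the function given by Lemma 3. Differentiating the product density gives
$$m'(\tau)=\mathbb E_\tau[f_\tau\psi]=\mathbb E_\tau[f_\tau g]+\mathbb E_\tau[f_\tau(\psi-g)].$$

The first term is at most $\sigma_\tau\sqrt\gamma+o(1)$. For the second, consider any sequence $\tau=\tau_N\in[-B,B]$. The function $f_\tau/(\sigma_\tau+\eta)$ is tractable. By (7) and $\sigma_\tau\le BV$, its second moment under $p_0$ is eventually at most $1$. Replacing $\mathbb E_\tau$ by $\mathbb E$ costs $o(1)$, so (6) gives
$$m'(\tau)\le(\sqrt\gamma+\eta')\sigma_\tau+\eta\eta'+o(1).\tag{8}$$
Since $\tau_N$ was arbitrary, (8) holds uniformly on $[-B,B]$.

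*Integration.* We finish as in the proof of the van Trees inequality (Gill & Levit, 1995). Integration by parts gives
$$V=\int m'\lambda+\int(m-V\tau)\lambda'.$$
By (8) and Cauchy-Schwarz,
$$V-\eta\eta'-o(1)\le\Big((\sqrt\gamma+\eta')^2+J\Big)^{1/2}\Big(\int\big(\sigma_\tau^2+(m-V\tau)^2\big)\lambda\Big)^{1/2}.$$
The first bracket is at most $V+O(\eta)$, and the second is at most $\mathcal R_t(T)$. Letting $N\to\infty$ and then $\eta\to0$ proves $\liminf\mathcal R_t(T)\ge V$.

The same proof applies without the restriction to tractable functions. In that case Section 3.1 gives the measure $\mu_0$ and identifies the maximizing $g$ with the hybrid score, to which Lemma 2 applies. □

### 3.3. Realizing Spectra

We next ask whether mass can lie strictly between $0$ and $1$ when the model itself is easy to simulate. Call a sequence of models, defined for all large $N$, *samplable* if polynomial-size circuits can turn uniform bits into a distribution within $2^{-N}$ of $p_0$ in total variation.

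Two sequences of distributions are *indistinguishable* if every family of polynomial-size circuits has advantage $N^{-\omega(1)}$ in telling them apart. Bounded tractable functions then have the same expectation under both, up to $N^{-\omega(1)}$. This holds uniformly over fixed side information, which can be built into the circuit.

One-way functions and permutations are understood to be computed by, and secure against, polynomial-size circuits. We use three standard results, whose black-box proofs apply in this setting. All maps in them have polynomial-size circuits.

- **(F1)** If one-way functions exist, there is a map $G:\{0,1\}^N\to\{0,1\}^{2N}$ whose output on a uniform seed is indistinguishable from uniform (Håstad et al., 1999).
- **(F2)** If they do not exist, every map $h$ has a randomized inverter $I$ such that, for uniform $\omega$ and infinitely many $N$, the pairs $(h(\omega),\omega)$ and $(h(\omega),I(h(\omega)))$ are within $1/N$ in total variation (Impagliazzo & Luby, 1989).
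- **(F3)** Suppose one-way permutations exist, and let $L=2^{\lfloor\log_2N\rfloor}$. There are a permutation $F$ of the strings of some length $O(N)$ and a map $H$ from those strings to $\{0,\dots,L-1\}$ such that $(F(r),H(r))$ is indistinguishable from uniform when $r$ is uniform (Goldreich & Levin, 1989).

In (F3), we may assume that $H$ takes each value equally often: append to $r$ a number that $F$ copies and $H$ adds modulo $L$. Since $L\le N$, the distribution of $F(r)$ given any value of $H(r)$ is indistinguishable from uniform.

**Theorem 3** (Possible spectra). *The following are equivalent:*

1. *One-way functions exist.*
2. *For every $d$, every measure $\mu$ as in Table 1 with $\mu([0,1])\succ0$ is the spectrum of a samplable sequence of models.*
3. *Some samplable sequence of models has a spectrum with $\mu((0,1))\ne0$.*

*If one-way permutations exist, the models in (2) can also be chosen so that $p_0(z)$ is computed exactly by polynomial-size circuits and $A(\theta)$ has a closed form.*

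*Proof.* Clearly (2) implies (3).

*(1) implies (2).* We first represent $\mu$ by a bounded random pair $(a,w)$. Let $\nu=\operatorname{tr}\mu$ and $D=d\mu/d\nu$. Draw $a$ from $\nu$ normalized, and set $w=\nu([0,1])^{1/2}D(a)^{1/2}\xi$, with $\xi$ uniform on $\{\pm1\}^d$. Then $\mu(S)=\mathbb E(ww^\top\mathbb I[a\in S])$.

For each $N$, choose a table of bounded pairs $(a_j,w_j)_{j\le N}$ whose empirical distribution converges weakly to that of $(a,w)$. We may take $a_j\in\{0,1/L,\dots,1-1/L\}$, with $L$ as in (F3).

Our models contain a uniform index $j$ as part of $x$, and an independent uniform sign $s$ as part of $y$. The features are $\phi=sw_j$, so
$$A(\theta)=\log\frac1N\sum_j\cosh(\theta^\top w_j).$$
We will arrange that, for every bounded tractable $f$,
$$\mathbb E[f\,(\bar s-a_js)]=o(1).\tag{9}$$

To see that this suffices, let $\kappa_j=v^\top w_j/(1+ta_j)$ and $g^*=\kappa_js$. This function is bounded and tractable, and
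$$v^\top\phi-g^*-t\bar g^*=t\kappa_j(a_js-\bar s).$$
By (9), the linear term of (3) at $g^*$ is $o(1)$ for every bounded tractable $f$. Hence $Q_t(g,v)\le Q_t(g^*,v)+o(1)$ for every bounded tractable $g$. Taking $f=g^*$ also gives
$$Q_t(g^*,v)=\operatorname{cov}(g^*,v^\top\phi)+o(1)\to v^\top\Gamma_\mu(t)v.$$
Similarly, $\operatorname{var}(\phi)\to\int d\mu$ and $\operatorname{var}(\bar\phi)=\operatorname{cov}(\phi,\bar\phi)\to\int a\,d\mu$. So the models satisfy our assumptions and have spectrum $\mu$.

To obtain (9), draw a hidden sign $b$ that equals $s$ with probability $(1+\sqrt{a_j})/2$. Let $u_b=G(r)$ for a uniform seed $r$, and let $u_{-b}$ be an independent uniform string. Set $x=(j,u_+,u_-)$ and $y=s$.

Except with probability $2^{-N}$, the string $u_{-b}$ lies outside the range of $G$. In that case $x$ determines $b$, and $\bar s=\sqrt{a_j}\,b$. Given $(j,s,b)$, the pair $(u_+,u_-)$ is indistinguishable from uniform. Up to $o(1)$, we may therefore evaluate $\mathbb E[f\,(\sqrt{a_j}\,b-a_js)]$ with independent uniform strings in its place. The result is zero, because $\mathbb E(b\mid j,s)=\sqrt{a_j}\,s$.

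*Computable densities.* Given (F3), call a string $u$ *open* if $H(F^{-1}(u))\ge a_jL$, and *closed* otherwise. A fraction $a_j$ of strings are closed. Given $(j,s)$, draw $r$ uniformly subject to $H(r)\ge a_jL$, let $u_s=F(r)$, and draw $u_{-s}$ uniformly. Set
$$x=(j,u_+,u_-),\qquad y=(s,r).$$
If the strings have length $\ell$, then
$$p_0(z)=\frac{\mathbb I[F(r)=u_s,\ H(r)\ge a_jL]}{2N(1-a_j)4^{\ell}}.\tag{10}$$
This density is efficiently computable, and it is samplable by rejection.

Given $x$, there is one possible output for each open string, and these outputs are equally likely. Hence $\bar s=s\,\mathbb I[u_{-s}\text{ is closed}]$. Now fix $(j,s,r)$. A uniform closed string is indistinguishable from a uniform string, so
$$\mathbb E\big(f\,\mathbb I[u_{-s}\text{ is closed}]\mid j,s,r\big)=a_j\,\mathbb E(f\mid j,s,r)+o(1),$$
uniformly in $(j,s,r)$. Multiplying by $s$ and averaging gives (9).

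*(3) implies (1).* Suppose one-way functions do not exist, and consider samplable models with spectrum $\mu$. Apply (F2) to the map from the sampler's random bits to $x$. Given $x$, run the inverter, run the sampler on the resulting bits, and evaluate $\phi$. The expected result $\tilde\phi(x)$ is bounded, and it is tractable by Lemma 1.

For infinitely many $N$, (F2) gives $\mathbb E\|\tilde\phi-\bar\phi\|=O(1/N)$. Substituting $\tilde\phi$ for $\bar\phi$ in (1) yields a bounded tractable function that attains the unrestricted maximum of $Q_t$, up to $o(1)$, along these $N$. Thus $\Gamma_\mu(t)=\Gamma_{\mu_0}(t)$ for all $t$, and $\mu=\mu_0$. □

### 3.4. Comparing Estimators

The generative estimator is tractable. By Lemma 2, its limiting risk is at most
$$V_{\rm g}(t)=c^\top\Gamma_{\rm g}^{-1}(\Gamma_{\rm g}+t\Gamma_{\rm x})\Gamma_{\rm g}^{-1}c.$$
If $\Gamma_{\rm d}\succ0$, the same lemma bounds the limiting risk of the discriminative estimator by $c^\top\Gamma_{\rm d}^{-1}c$ for every $t$. This protection may be entirely unavailable to tractable estimators.

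**Corollary 1** (Tractable versus unrestricted). *For every spectrum,*
$$V_{\mu_0}(t)\le V_\mu(t)\le V_{\rm g}(t)\le\frac{(2+t)^2}{4(1+t)}\,V_{\mu_0}(t).$$
*If one-way functions exist, then for any $\Gamma_{\rm g}\succ0$ and $0\preceq\Gamma_{\rm d}\preceq\Gamma_{\rm g}$, there are samplable models with these sensitivities in which $V_\mu(t)=V_{\rm g}(t)$ for all $t$ and $c$. When $\Gamma_{\rm d}=\Gamma_{\rm g}/2$, the last inequality is also an equality.*

*Proof.* The first two inequalities follow from Theorem 2. Change coordinates so that $\Gamma_{\rm g}=I$ and $\Gamma_{\rm x}=\sum_ia_ie_ie_i^\top$ is diagonal. Then
$$V_{\rm g}(t)=\sum_ic_i^2(1+ta_i),\qquad V_{\mu_0}(t)=\sum_i\frac{c_i^2(1+t)}{1+t-ta_i}.$$
The last inequality follows from $(1+ta)(1+t-ta)\le(2+t)^2/4$, with equality at $a=1/2$. For the examples, apply Theorem 3 to $\mu=\sum_ie_ie_i^\top\delta_{a_i}$. □

In particular, $\Gamma_{\rm d}$ can be arbitrarily close to $\Gamma_{\rm g}$ while the best tractable risk grows linearly in $t$. The two extreme risk curves are also rigid:

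**Corollary 2** (One level determines the extremes). *Let $d=1$. If $V_\mu(t)=V_{\mu_0}(t)$ for one $t>0$, then equality holds for all $t$. The same is true with $V_{\rm g}$ in place of $V_{\mu_0}$.*

*Proof.* The function $a\mapsto1/(1+ta)$ is strictly convex. Among measures satisfying (4), its integral is maximized only by $\mu_0$. It is minimized only by the point mass at $\Gamma_{\rm x}/\Gamma_{\rm g}$, whose risk curve is $V_{\rm g}$. □

## 4. Examples

We first evaluate the risk for several spectra (Section 4.1). We then leave the local regime and consider misspecification of fixed size (Section 4.2).

### 4.1. Four Models with the Same Sensitivities

Take $d=c=1$, $\Gamma_{\rm g}=1$ and $\Gamma_{\rm d}=1/2$. The generative and discriminative estimators have asymptotic variances $1$ and $2$ in every such model when it is well-specified. If one-way functions exist, all four rows of Table 2 occur.

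| Spectrum | $V_\mu(t)$ | $t=1$ | $t=10$ | $t=100$ |
|---|---|---|---|---|
| $\frac12\delta_0+\frac12\delta_1$ | $2(1+t)/(2+t)$ | 1.33 | 1.83 | 1.98 |
| arcsine on $[0,1]$ | $\sqrt{1+t}$ | 1.41 | 3.32 | 10.05 |
| uniform on $[0,1]$ | $t/\log(1+t)$ | 1.44 | 4.17 | 21.67 |
| $\delta_{1/2}$ | $1+t/2$ | 1.50 | 6.00 | 51.00 |

*Table 2.* Minimax risk of tractable estimators. Without computational limits, all four models have the risk in the first row.

In the models of Theorem 3, the optimal tractable estimator is explicit. It averages the generative score after weighting each example by $1/(1+ta_j)$.

### 4.2. Fixed Misspecification and Ancillary Inputs

Take model (10) with $\phi=s$ and every $a_j$ equal to a fixed dyadic rational $a\in(0,1)$. We drop the index $j$. Let $\sigma(\theta)=e^\theta/(2\cosh\theta)$, the probability of $s=+1$ under $p_\theta$.

An input has one of three types: both strings are open, only $u_+$ is open, or only $u_-$ is open. For $\rho\in[0,1]$, let $q_\rho$ give these types probabilities $1-a$, $a\rho$ and $a(1-\rho)$, and be uniform within each type. The input marginal of $p_\theta$ is $q_{\sigma(\theta)}$.

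**Theorem 4** (The generative bias is unavoidable). *Assume one-way permutations exist. Fix $\theta$ and $\rho$, draw the data from $q_\rho(x)p_\theta(y\mid x)$ in the model above, and define $\theta^\circ$ by*
$$\sigma(\theta^\circ)=(1-a)\sigma(\theta)+a\rho.$$

1. *The maximum conditional likelihood estimator converges in probability to $\theta$, and the maximum joint likelihood estimator converges to $\theta^\circ$.*
2. *Every tractable estimator that is consistent whenever the joint model is well-specified converges in probability to $\theta^\circ$. This remains true if it also receives polynomially many unlabeled inputs.*
3. *If $\rho$ is known, so that $x$ is ancillary for $\theta$, there is a tractable, consistent and asymptotically normal estimator. The ratio of its asymptotic variance to that of conditional likelihood tends to $1$ as $a\to0$.*

*Proof.* The output is determined by the input unless both strings are open. Conditional likelihood therefore matches $\sigma(\theta)$ to the frequency of $s=+1$ among inputs with two open strings. Joint likelihood matches it to the overall frequency $\hat p$, whose mean is $\sigma(\theta^\circ)$. This proves (1).

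For (2), condition on $s$ and the input type. Then $r$ is uniform subject to $H(r)\ge aL$. The string $u_{-s}$ is independent of $r$ and is uniform on either the open or the closed strings. In both cases it is indistinguishable from a uniform string. Replacing it by one gives an example distributed exactly as $p_{\theta^\circ}$.

Likewise, an unlabeled input from any $q_\rho$ is indistinguishable from a pair of uniform strings. We now replace the examples one at a time, building the others into the distinguishing circuit. This shows that the whole data set is indistinguishable from one drawn from $p_{\theta^\circ}$. Applying this to the bounded tractable function $\min(1,|T-\theta^\circ|)$ proves (2).

For (3), estimate $\sigma(\theta)$ by $(\hat p-a\rho)/(1-a)$, clipped to $[1/n,1-1/n]$, and invert $\sigma$. By the central limit theorem and the delta method, the variance ratio is
$$\frac{\sigma(\theta^\circ)(1-\sigma(\theta^\circ))}{(1-a)\,\sigma(\theta)(1-\sigma(\theta))},$$
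which tends to $1$ as $a\to0$. □

Corollary 1(2) of Liang and Jordan (2008) favors discriminative estimation under misspecification. Here that estimator has zero approximation error in log-loss. Every tractable estimator in part (2), however, has exactly the generative approximation error,
$$(1-a)\,\mathrm{KL}\big(\mathrm{Bern}(\sigma(\theta))\,\|\,\mathrm{Bern}(\sigma(\theta^\circ))\big).$$

## 5. Discussion and Extensions

The unrestricted case of Theorem 2 belongs to a well-developed theory. Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) derive optimal compromises between bias and variance under local misspecification. Reduction to a hardest one-dimensional subproblem is classical (Donoho, 1994). What we add is the exact value under a restriction on circuit size, its representation by a spectrum, and the determination of which spectra occur.

The closest computational result we know is that of Marcussen et al. (2025). They characterize, up to constant factors, how many samples an efficient test needs to distinguish two given distributions. Our problem involves an unknown input distribution and calls for exact constants, which Lemma 3 makes possible.

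Several other ideas have precedents. The step from near optimality to (6) follows the principle behind the regularity lemma of Trevisan et al. (2009). Projecting the score onto a linear class of statistics is a standard way to restrict the Cramér-Rao bound; Ghandali (2026) uses it for low-degree polynomials. The use of two instances with a witness for only one, as in (10), recalls Feige and Shamir (1990).

Other hardness results concern different tasks. Bresler et al. (2014) and Montanari (2015) study estimation from mean parameters or sufficient statistics, whereas our estimators see the whole sample. Risteski and Vuong (2026) study learning to sample from Ising models. Rohatgi et al. (2025) give computational lower bounds for next-token prediction with a misspecified model of the outputs. Our conditional model is correct.

Robins and Ritov (1997) showed that knowledge of an ancillary distribution can be essential in infinite-dimensional models. Theorem 4 gives a computational analogue with one parameter of interest and one nuisance parameter. It also separates knowing the input distribution from having samples of it, a distinction that Göpfert et al. (2019) examine on statistical grounds.

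Our analysis has limits. Theorem 2 is local, fixes the dimension, and uses squared error. Its general upper bound uses circuits that depend on the model, and it gives no procedure for finding them. The examples are cryptographic. It would be interesting to know whether familiar graphical models, such as stochastic block models with the graph as input and the labels as output, can have mass inside $(0,1)$.

## 6. Conclusion

We have determined the local asymptotic tradeoff between variance and sensitivity to input misspecification for polynomial-size estimators in exponential families with bounded tractable features. With unlimited computation, the generative and discriminative sensitivities determine this tradeoff, and weighted hybrids cannot be improved. With limited computation, the two sensitivities give only the mass and first moment of the measure that determines it. If one-way functions exist, that measure is otherwise arbitrary.
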